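# Limits of Efficient Lower Bounds on the Redundancy of Huffman Codes with Linearly Constrained Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the minimum redundancy of a binary Huffman code can be bounded from below when the source probabilities are known only through rational linear constraints. Let $\sigma\simeq 0.0861$ be Gallager's constant. We give a polynomial-time lower bound that is never more than $\sigma$ below the minimum. Conversely, for every fixed $\varepsilon\in(0,\sigma)$, it is NP-hard to distinguish a minimum of $0$ from a minimum of at least $\sigma-\varepsilon$. This holds even if each constraint only gives the probability of an event of at most three symbols. If the unknown probabilities add up to at most a fixed rational $\beta\in(0,1]$, both results hold with $\sigma\beta$ in place of $\sigma$. They apply to alphabets of given size and of arbitrary size. For a given alphabet constrained by intervals and by events of at most two symbols, we give a fully polynomial additive approximation scheme. Exact evaluation is NP-hard already for intervals.

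## I. Introduction

Let $p=(p_1,\dots,p_n)$, with $n\ge2$, be the probability vector of a memoryless source. We identify a binary prefix-free code with its vector $\ell$ of codeword lengths. These are positive integers whose Kraft sum $\sum_i2^{-\ell_i}$ is at most $1$. The redundancy of the code is

$$\mathcal R_\ell(p)=\sum_{i=1}^n p_i\,(\ell_i+\log p_i),\tag{1}$$

where logarithms are binary and $0\log0=0$. A Huffman code [1] attains the least redundancy, $\mathcal R_H(p)=\min_\ell\mathcal R_\ell(p)$.

A long line of work bounds $\mathcal R_H(p)$ from partial information on $p$. In [2], Gallager shows that $\mathcal R_H(p)\le\max_ip_i+\sigma$, where

$$\sigma=\max_{0\le z\le1}\{\log(1+z)-z\}=1-\log e+\log\log e=0.08607\ldots\tag{2}$$

Lower bounds in terms of the largest probability appear in [3] and [4], the latter being tight for every value. In [5], tight bounds are obtained from one arbitrary probability. In [6], Blanes, Hernández-Cabronero, Serra-Sagristà and Marcellin compute the tight lower bound for any number of known probabilities. They enumerate codes, discard most of them with the help of linear programs, and solve a convex problem for each remaining code. They leave the complexity of the search unanalyzed. They also propose extending it to constraints on the magnitudes of probabilities and to relations among several probabilities.

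Other problems over sets of sources have been studied. In [7] and [8], one code is sought that does well on the worst source of a set, and [8] proves this NP-hard for two sources. In [9], minimizing entropy over a transportation polytope is shown to be NP-hard. These objectives differ from that of [6], where the source and the code are both chosen to make the redundancy small. We know of no earlier hardness result for that objective.

The main contribution of this paper is to determine how far the extension proposed in [6] can go. Under general linear constraints, a lower bound within $\sigma$ of the tight one can be computed in polynomial time (Corollary 1). Unless P = NP, no smaller constant is possible (Theorem 3). The hard instances differ from those of [6] only in that they prescribe probabilities of events of up to three symbols, instead of single symbols.

The bound that attains $\sigma$ is essentially that of [6], applied to the twelve largest unknown probabilities. We also treat constraints on magnitudes, for which exact evaluation is NP-hard but arbitrarily good approximation is efficient (Theorems 4 and 5).

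Several tools are borrowed. Enumerating a few large items and rounding the rest is a standard knapsack technique [10], and a related split into large and small probabilities is used for coding in [11]. The knapsack view of codeword lengths goes back to [12]. Our main reduction follows the pattern of [13] and [14], where Label Cover is written as linear equations and a test separates unit vectors from spread vectors. What is new is a test whose two outcomes are redundancy $0$ and redundancy close to $\sigma$, and its realization by events of three symbols.

### A. Constraint Systems

We allow $p$ to have zero entries, and such symbols still receive codewords. Lengths above $n-1$ are never needed, so $\mathcal R_H$ is continuous on the closed simplex.

**Definition 1 (Constraint System).** A system $Z$ is a finite list of linear equations and non-strict linear inequalities in $p_1,\dots,p_n$, with rational coefficients. The polytope of probability vectors satisfying $Z$ is denoted by $P(Z)$. The system is *consistent* if $P(Z)$ contains a vector with all entries positive. A symbol is *known* if $Z$ contains an equation $p_i=c$ for it. We write $X$ for the set of known symbols and $\beta_T=1-\sum_{i\in X}p_i$.

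Consistency can be decided by linear programming. An *event constraint* is an equation $\sum_{i\in S}p_i=c$, and its size is $|S|$.

**Definition 2 (Tight Bounds).** For a consistent system, let

$$\mathcal R_{\min}(Z)=\min_{p\in P(Z)}\mathcal R_H(p),$$

and let $\mathcal R_{\min}(Z)=\infty$ otherwise. Let $Z_k$ denote the same constraints on an alphabet with $k$ additional symbols. The bound for alphabets of arbitrary size is

$$\mathcal R^*_{\min}(Z)=\inf_{k\ge0}\mathcal R_{\min}(Z_k).$$

By continuity, $\mathcal R_{\min}(Z)$ is also the infimum of $\mathcal R_H$ over the positive vectors of $P(Z)$. When $Z$ only lists known probabilities, these are the two bounds $\mathcal R^{(n)}_{\min}$ and $\mathcal R^*_{\min}$ of [6].

**Definition 3 (Loss).** A number $r$ is a lower bound on $R$ with *loss* at most $g$ if $r\le R\le r+g$.

Section II gives the efficient bound, and Section III proves the matching hardness result. Section IV treats intervals and events of two symbols. Section V contains two extremal examples, and Section VI concludes.

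## II. An Efficient Bound

### A. Twelve Probabilities

We begin with a single source.

**Theorem 1.** *Let $p$ have more than twelve entries, all positive, and let $Z$ list its twelve largest probabilities. Then*

$$\mathcal R^*_{\min}(Z)\le\mathcal R_H(p)\le\mathcal R^*_{\min}(Z)+\sigma .$$

The proof uses a version of Gallager's bound in which part of the code space is already occupied. Expression (3) below is the closed form found in [6, Sec. II-B].

**Lemma 1.** *Split the symbols of a source $p$ into a set $S$ and a nonempty set $Y$. Fix lengths $\ell_i$ for $i\in S$ such that $u=1-\sum_{i\in S}2^{-\ell_i}>0$. Put $y=\sum_{i\in Y}p_i$, $\tau=\max_{i\in Y}p_i$, and*

$$\mathcal F=\sum_{i\in S}p_i(\ell_i+\log p_i)+y\log\frac yu .\tag{3}$$

*Every code with these lengths on $S$ has redundancy at least $\mathcal F$. Moreover,*

$$\mathcal R_H(p)\le\mathcal F+\sigma y+\tau .\tag{4}$$

*Proof:* In such a code the symbols of $Y$ have Kraft sum at most $u$. The log-sum inequality then gives the first claim.

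Both sides of (4) are continuous, so we may assume that $p$ is positive. For $i\in Y$, write

$$up_i/y=2^{-k_i}(1+z_i),\qquad k_i\in\mathbb Z,\quad 0\le z_i<1 .$$

Consider the linear program

$$\text{maximize }\sum_{i\in Y}p_it_i\quad\text{subject to}\quad\sum_{i\in Y}2^{-k_i}(1+t_i)\le u,\quad 0\le t_i\le1 .$$

The point $z$ is feasible, and an optimal vertex has at most one fractional coordinate. Rounding that coordinate down gives a feasible $t\in\{0,1\}^Y$ with $\sum p_it_i\ge\sum p_iz_i-\tau$.

Set $\ell_i=k_i-t_i$ on $Y$. Since $2^{-\ell_i}=2^{-k_i}(1+t_i)$, the total Kraft sum is at most $1$. As $n\ge2$, this also forces all lengths to be positive. Using $k_i+\log p_i=\log(y/u)+\log(1+z_i)$, we obtain

$$\sum_{i\in Y}p_i(\ell_i+\log p_i)\le y\log\frac yu+\sum_{i\in Y}p_i\big(\log(1+z_i)-z_i\big)+\tau .$$

Now (4) follows from (2). ∎

*Proof of Theorem 1:* The left inequality holds by definition. Let $p'$ be any positive source containing the twelve probabilities, and give these twelve symbols their Huffman lengths in $p'$. The source $p'$ has further symbols, so $u>0$. The value of (3) is the same for $p$ and $p'$. For $p$ we have $\tau\le(1-y)/12$. Hence

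$$\mathcal R_H(p)\le\mathcal R_H(p')+\sigma y+\frac{1-y}{12}\le\mathcal R_H(p')+\sigma,$$

because $1/12<\sigma$. Take the infimum over $p'$. ∎

### B. Algorithm

For fixed lengths, (3) is convex in $p$. We can therefore enumerate the twelve largest unknown symbols and their lengths, and minimize (3) over the corresponding part of $P(Z)$. The known symbols are handled by dynamic programming, which needs a limit on the lengths. Sharper versions of the following lemma are known [15].

**Lemma 2.** *Let $0<\varepsilon<1$, $c=\lceil\log n\rceil$, $j=\lceil\log(cn/\varepsilon)\rceil$ and $L=2j+c$. Every source $p$ of $n$ symbols has a code with lengths at most $L$ and redundancy at most $\mathcal R_H(p)+\varepsilon$. The number $2^L$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

*Proof:* In a Huffman tree, a node is no more probable than the sibling of its parent, since otherwise exchanging them would reduce the average length. A node thus has at most half the probability of its grandparent. The nodes at depth $2j$ number at most $n$, so their total probability is at most $n2^{-j}$. Replace the subtree below each of them by one of height at most $c$. The average length grows by at most $cn2^{-j}\le\varepsilon$. Finally, $2^L\le2n(2cn/\varepsilon)^2$. ∎

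**Algorithm 1.** Let $Z$ be a consistent system and let $\varepsilon\in(0,1)$ be rational.

1. Take $L$ from Lemma 2 for accuracy $\varepsilon/2$.
2. For each multiple $\kappa$ of $2^{-L}$ in $[0,1]$, compute the minimum $c(\kappa)$ of $\sum_{i\in X}p_i\ell_i$ over lengths in $\{1,\dots,L\}$ with $\sum_{i\in X}2^{-\ell_i}=\kappa$. Discard $\kappa$ if no such lengths exist.
3. Enumerate the remaining $\kappa$, the sets $T$ of $\min\{12,n-|X|\}$ unknown symbols, and the lengths in $\{1,\dots,L\}$ on $T$. Let $Y$ contain the other unknown symbols, and let $u=1-\kappa-\sum_{i\in T}2^{-\ell_i}$. Keep the choice if $u>0$, or if $u=0$ and $Y=\emptyset$.
4. For each choice kept, let
$$\mathcal F(p)=c(\kappa)+\sum_{i\in X}p_i\log p_i+\sum_{i\in T}p_i(\ell_i+\log p_i)+y\log\frac yu,$$
where $y=\sum_{i\in Y}p_i$ and the last term is omitted if $Y=\emptyset$. Form a convex piecewise linear function $\tilde{\mathcal F}$ within $\varepsilon/4$ of $\mathcal F$. Minimize it over
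$$P_T=\{p\in P(Z): p_i\ge p_j\text{ for all }i\in T,\ j\in Y\},$$
unless this set is empty.
5. Let $\tilde f$ be the smallest minimum found. Return $r=\tilde f-3\varepsilon/4$ and a point $\hat p$ at which $\tilde f$ is attained.

**Theorem 2.** *Algorithm 1 runs in time polynomial in $1/\varepsilon$ and in the size of the input, and*

$$r\le\mathcal R_{\min}(Z)\le\mathcal R_H(\hat p)\le r+\Big(\sigma-\frac1{31n}\Big)\beta_T+\varepsilon .\tag{5}$$

*Proof:* Step 2 adds the known symbols one at a time to a table of $2^L+1$ entries. Step 3 lists at most $(2^L+1)(nL)^{12}$ choices.

In step 4, the function $x\log x$ occurs at most thirteen times with a variable argument. On $[0,1]$, it is within $\varepsilon/60$ of a maximum of $\mathrm{poly}(1/\varepsilon)$ rational affine functions, obtained by rounding tangents on a grid. Approximate the constants $\log u$ and $\sum_{i\in X}p_i\log p_i$ to the same accuracy. This gives $\tilde{\mathcal F}$, whose minimization is a linear program of polynomial size.

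For the first inequality, let $p$ attain $\mathcal R_{\min}(Z)$. Take the code of Lemma 2, and let $T$ hold the largest unknown probabilities of $p$. The corresponding choice is kept in step 3, and $p\in P_T$. By the first part of Lemma 1 (or directly, if $Y=\emptyset$), we have $\mathcal F(p)\le\mathcal R_{\min}(Z)+\varepsilon/2$. Thus $\tilde f\le\mathcal R_{\min}(Z)+3\varepsilon/4$.

The second inequality holds because $\hat p\in P(Z)$.

For the third, consider the choice that yields $\hat p$. It satisfies $\mathcal F(\hat p)\le r+\varepsilon$. If $Y=\emptyset$, then $\mathcal F(\hat p)$ is the redundancy of a code, and we are done. Otherwise $T$ holds the twelve largest unknown probabilities. Their sum $\beta_T-y$ is at least $12\tau$ and at least $12\beta_T/n$. Therefore

$$\sigma y+\tau\le\sigma\beta_T-\Big(\sigma-\frac1{12}\Big)(\beta_T-y)\le\Big(\sigma-\frac{12\sigma-1}{n}\Big)\beta_T .$$

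Since $12\sigma-1>1/31$, the claim follows from (4). ∎

**Corollary 1.** *Fix a rational $\beta\in(0,1]$. For systems with $\beta_T\le\beta$, a lower bound with loss at most $\sigma\beta$ can be computed in polynomial time for each of $\mathcal R_{\min}(Z)$ and $\mathcal R^*_{\min}(Z)$, whenever that quantity is finite.*

*Proof:* For $\mathcal R_{\min}$, take $\varepsilon=\beta/(31n)$ in (5).

For $\mathcal R^*_{\min}$, we first show that

$$\mathcal R_{\min}(Z_k)\le\mathcal R_{\min}(Z_j)+2^{2-k}\qquad(j\ge1,\ k\ge2).\tag{6}$$

Take a positive source in $P(Z_j)$ and its Huffman code. Let the additional symbols have total probability $y$ and Kraft sum $u$. They contribute at least $y\log(y/u)$ to (1).

Keep the first $k$ ones in the binary expansion of $u$, or all of them if there are fewer. This gives $u'$ with $(1-2^{1-k})u\le u'\le u$. By halving terms if necessary, write $u'$ as a sum of exactly $k$ powers of two. Use these as the Kraft terms of $k$ additional symbols, with proportional probabilities adding up to $y$. The new symbols contribute $y\log(y/u')$. The increase is at most $-\log(1-2^{1-k})\le2^{2-k}$, which proves (6).

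Now let $k\ge2$ be the least integer for which $\varepsilon=\beta/(62(n+k))$ is at least $2^{2-k}$. Then $k=O(\log n)$. Run Algorithm 1 on those of $Z$ and $Z_k$ that are consistent. By (5), each result has loss at most $\sigma\beta-\varepsilon$. By (6), the smaller result minus $\varepsilon$ is the required bound. ∎

## III. Hardness of Any Better Bound

We now show that the loss in Corollary 1 cannot be reduced by any constant unless P = NP.

**Theorem 3.** *Fix a rational $\beta\in(0,1]$ and a number $\varepsilon\in(0,\sigma\beta)$. Consider consistent systems $Z$ that have $\beta_T\le\beta$ and consist only of event constraints of size at most three. It is NP-hard to distinguish*

$$\mathcal R_{\min}(Z)=0\qquad\text{from}\qquad\mathcal R_{\min}(Z)\ge\sigma\beta-\varepsilon .$$

*The same holds for $\mathcal R^*_{\min}$.*

The proof needs two lemmas. The first charges redundancy to individual symbols. Put $\xi=\log e=1.4426\ldots$ and, for $x\ge0$,

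$$\rho_k(x)=x(k+\log x)+(2^{-k}-x)\,\xi,\qquad\rho(x)=\inf_{k\in\mathbb Z}\rho_k(x).$$

**Lemma 3.**

*(a) We have $\rho\ge0$ and $\rho(2x)=2\rho(x)$.*

*(b) If $\xi/2\le2^kx\le\xi$, then $\rho(x)=\rho_k(x)$. In the interior of this range, $\rho'(x)=\log(2^kx)$.*

*(c) For all $x\ge0$, we have $\rho(x)\ge\sigma\xi-|x-\xi|$.*

*(d) Every source satisfies $\mathcal R_H(p)\ge\sum_i\rho(p_i)$. Equality holds if some code with Kraft sum $1$ has $\xi/2\le2^{\ell_i}p_i\le\xi$ for all $i$.*

*Proof:* Part (a) follows from $\ln t\le t-1$ and from $\rho_k(2x)=2\rho_{k+1}(x)$.

For (b), the difference $\rho_{k+1}(x)-\rho_k(x)=x-2^{-k-1}\xi$ increases with $k$. In the stated range it is nonpositive at $k-1$ and nonnegative at $k$. Differentiating $\rho_k$ gives the derivative.

By (b), $\rho$ is $1$-Lipschitz on $(0,\infty)$, and $\rho(\xi)=\rho_0(\xi)=\sigma\xi$. This gives (c), which is trivial at $x=0$.

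Part (d) follows from (b) and the identity

$$\mathcal R_\ell(p)=\sum_i\rho_{\ell_i}(p_i)+\Big(1-\sum_i2^{-\ell_i}\Big)\xi .\qquad∎$$

Thus a symbol whose probability is close to $\xi$ times a power of two is charged nearly $\sigma$ per unit of probability. On negative instances, our reduction forces almost all of the unknown probability onto such symbols.

The second lemma is a published result. A *Label Cover instance* consists of a bipartite graph $(V,W,E)$ without isolated vertices, a finite label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:V\cup W\to\Sigma$ satisfies the edge $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$. Formulations with two label sets reduce to this one by duplicating labels on $V$ or adding unused labels on $W$.

**Lemma 4 ([16], [17]; size bound from [18]).** *For every $\gamma>0$, there are a label set $\Sigma$ and a polynomial-time map from 3SAT formulas to Label Cover instances over $\Sigma$ with the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\gamma|E|$ edges. A formula of size $s$ yields $|E|\le s^{1+o(1)}$.*

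### A. Construction

Fix a positive rational $\delta\le\min\{\varepsilon/3,1/25\}$, and apply Lemma 4 with $\gamma=\delta^3/4$. Let $q=|\Sigma|$. Fix a rational $\alpha$ and an integer $d$ with

$$\xi-\delta\le1+\alpha\le\xi,\qquad 2^d-1\ge2q/\delta^2 .$$

For $S\subseteq\Sigma$, let $\nu(S)=\alpha^{|S|}(1-\alpha)^{q-|S|}$. This is the law of a random set that contains each label independently with probability $\alpha$. Let $D$ be the $q$th power of the denominator of $\alpha$, so that every $D\nu(S)$ is an integer. All these quantities are constants.

The system also uses a power of two $\theta$ and a positive multiple $M$ of $D$, both chosen below. There are four kinds of symbols. We write $p(a)$ for the probability of a symbol $a$.

*1) Label symbols.* For each vertex $z\in V\cup W$ and each $S\subseteq\Sigma$, create a symbol $a_{z,S}$. Define the real number $\mu_z(S)$ by

$$p(a_{z,S})=\theta\,(1+\mu_z(S)).$$

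For every $S$, and every partition of $\Sigma$ into nonempty sets $S_1,S_2,S_3$, impose

$$p(a_{z,\emptyset})=\theta,\qquad p(a_{z,S})+p(a_{z,\Sigma\setminus S})=3\theta,\qquad\sum_{j=1}^3p(a_{z,S_j})=4\theta .$$

These equations say that $\mu_z(\emptyset)=0$, that $\mu_z(\Sigma\setminus S)=1-\mu_z(S)$, and that $\mu_z(S_1)+\mu_z(S_2)=\mu_z(S_1\cup S_2)$. They therefore hold exactly when $\mu_z$ is a signed measure of total mass $1$. We write $\mu_z(s)$ for $\mu_z(\{s\})$.

For each edge $e=(v,w)$ and each $b\in\Sigma$, impose also

$$p\big(a_{v,\pi_e^{-1}(b)}\big)+p\big(a_{w,\Sigma\setminus\{b\}}\big)=3\theta,$$

which is equivalent to

$$\mu_w(b)=\mu_v\big(\pi_e^{-1}(b)\big).\tag{7}$$

*2) Guard symbols.* These make $\mu_v$ almost nonnegative without the use of inequalities. Fix $v\in V$ and $s\in\Sigma$, and write $x=\mu_v(s)$. Let $f_0$ denote the existing symbol $a_{v,\Sigma\setminus\{s\}}$, whose probability is $\theta(2-x)$. For this pair $(v,s)$, create symbols $f_j,g_j,g'_j$ for $1\le j\le d$, and one symbol $h$. Impose

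$$\begin{aligned}
p(g_j)+p(f_j)&=3\theta2^{-j},\\
p(g'_j)+p(f_j)&=3\theta2^{-j},\\
p(g_j)+p(g'_j)+p(f_{j-1})&=3\theta2^{1-j},\\
p(h)+p(g_d)+p(f_0)&=\theta(2+2^{1-d}).
\end{aligned}$$

By induction on $j$, the unique solution is

$$\begin{gathered}
p(g_j)=p(g'_j)=\theta2^{-j}(1+x),\qquad p(f_j)=\theta2^{-j}(2-x),\\
p(h)=\theta\big(2^{-d}+(1-2^{-d})x\big).
\end{gathered}\tag{8}$$

All these values are powers of two when $x\in\{0,1\}$. In general, $p(h)\ge0$ gives

$$\mu_v(s)\ge-\frac1{2^d-1}\ge-\frac{\delta^2}{2q}.\tag{9}$$

*3) Copies.* For each $v\in V$ and $S\subseteq\Sigma$, create $M\deg(v)\nu(S)$ symbols. For each such symbol $c$, impose

$$p(c)+p(a_{v,\Sigma\setminus S})=3\theta .$$

Thus $p(c)=\theta(1+\mu_v(S))$.

Before adding the last kind, we show that the total probability so far does not depend on the measures $\mu_z$. By pairing complementary sets, the label symbols of a vertex add up to $3\cdot2^{q-1}\theta$. By (8), the guard symbols of $(v,s)$ add up to

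$$\theta\big(4-3\cdot2^{-d}+(2-2^{1-d})\mu_v(s)\big),$$

and $\sum_s\mu_v(s)=1$. Hence the label and guard symbols have total probability $\theta\Lambda$, where

$$\Lambda=3\cdot2^{q-1}(|V|+|W|)+|V|\big(q(4-3\cdot2^{-d})+2-2^{1-d}\big).$$

Under $\nu$, the mean of $\mu_v(S)$ is $\alpha$. The copies therefore have total probability $\theta M|E|(1+\alpha)$.

Let $\theta$ be the largest power of two with $\theta(\Lambda+2D|E|)\le\delta\beta$. Let $M$ be the largest multiple of $D$ with

$$\theta\big(\Lambda+M|E|(1+\alpha)\big)\le\beta .\tag{10}$$

Since $1+\alpha\le2$, we have $M\ge D$, and the maximality of $M$ gives

$$\theta M|E|(1+\alpha)\ge(1-\delta)\beta .\tag{11}$$

*4) Padding symbols.* One minus the left side of (10) is a multiple of $\theta2^{-d}$ in $[1-\beta,1)$. For each one in its binary expansion, create a known symbol whose probability is the corresponding power of two.

This completes $Z$. Each constraint is an event constraint of size at most three, and $\beta_T\le\beta$. We have $1/\theta=O(|E|)$ and $M=O(1)$. So there are $n=O(|E|)$ symbols, and $Z$ is built in polynomial time.

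The constraints alone force the probabilities to add up to $1$. Hence $Z_k$ is inconsistent for $k\ge1$, and $\mathcal R^*_{\min}(Z)=\mathcal R_{\min}(Z)$.

### B. Proof of Theorem 3

Suppose first that a labeling $\lambda$ satisfies all edges. Let $\mu_z$ be the point mass at $\lambda(z)$. Then (7) holds, and the probabilities given above satisfy $Z$. Every one of them is a power of two. Thus $Z$ is consistent and $\mathcal R_{\min}(Z)=0$.

Suppose now that no labeling satisfies more than $\gamma|E|$ edges, and let $p\in P(Z)$. By (9), the negative part of each $\mu_v$, $v\in V$, has mass at most $\delta^2/2$. So $\sum_s|\mu_v(s)|\le1+\delta^2\le2$. By (7), the same bound holds for each $w\in W$.

Call $v\in V$ *heavy* if $\mu_v(s_v)\ge\delta^2$ for some label $s_v$. We claim that at most $\delta|E|$ edges have a heavy endpoint. For $w\in W$, let

$$B_w=\{b\in\Sigma:\mu_w(b)\ge\delta^2/2\},$$

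so that $|B_w|\le4/\delta^2$. If $e=(v,w)$ and $v$ is heavy, then (7) gives $\mu_w(\pi_e(s_v))\ge\delta^2-\delta^2/2$. Thus $\pi_e(s_v)\in B_w$.

Label each heavy $v$ with $s_v$. Label each $w$ with a uniformly random member of $B_w$, if this set is nonempty, and label the other vertices arbitrarily. Every edge with a heavy endpoint is then satisfied with probability at least $\delta^2/4$. The number of such edges is therefore at most $4\gamma|E|/\delta^2=\delta|E|$, as claimed.

Next let $v\in V$ not be heavy. By (9), $|\mu_v(s)|\le\delta^2$ for every $s$. For $S$ drawn from $\nu$, the variable $\mu_v(S)$ has mean $\alpha$ and variance

$$\alpha(1-\alpha)\sum_s\mu_v(s)^2\le\tfrac14\cdot\delta^2\cdot2\le\delta^2 .$$

It follows that $\mathbb E\,|1+\mu_v(S)-\xi|\le2\delta$. Lemma 3(c) gives

$$\mathbb E\,\rho\big(1+\mu_v(S)\big)\ge\sigma\xi-2\delta>0 .$$

Apply Lemma 3(d), keeping only the copies that belong to vertices that are not heavy. By Lemma 3(a), (11) and $1+\alpha\le\xi$,

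$$\begin{aligned}
\mathcal R_H(p)&\ge\theta M(1-\delta)|E|\,(\sigma\xi-2\delta)\\
&\ge(1-\delta)^2(\sigma-2\delta)\,\beta\ \ge\ \sigma\beta-3\delta\ \ge\ \sigma\beta-\varepsilon .
\end{aligned}$$

Finally, $Z$ may be inconsistent, which can happen only for an unsatisfiable formula. The reduction tests for this by linear programming. If so, it outputs instead the two-symbol system $p_1=1/5$, $p_2=4/5$, for which both bounds exceed $0.27$. ∎

### C. Consequences for Pruned Search

The method of [6] is a search whose discarded branches are justified by checkable certificates. Theorem 3 limits both the time and the certificates of any extension of it.

**Corollary 2.** *Fix $\beta$ and $\varepsilon$, and consider the systems of Theorem 3. Call a system* redundant *if $\mathcal R_{\min}(Z)\ge\sigma\beta-\varepsilon$.*

*(a) Unless P = NP, every polynomial-time algorithm that always returns a valid lower bound returns a nonpositive value on some redundant system.*

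*(b) Under the Exponential Time Hypothesis, the same holds for algorithms that run in time $2^{n^{1-c}}$ times a polynomial in the size of $Z$, for any fixed $c\in(0,1)$.*

*(c) Unless NP = coNP, no sound proof system with polynomial-time verification has proofs of polynomial length of $\mathcal R_{\min}(Z)>0$ for all redundant systems.*

*Proof:* A valid lower bound that is positive on all redundant systems decides 3SAT through the reduction. This gives (a). A formula of size $s$ yields $n\le s^{1+o(1)}$, so an algorithm as in (b) would decide 3SAT in time $2^{o(s)}$. By the sparsification lemma [19], this contradicts the hypothesis. Proofs as in (c) would be short certificates of unsatisfiability. ∎

For comparison, one can try all of the at most $n^n$ length vectors and solve a convex problem for each. This achieves any fixed positive loss in time $2^{O(n\log n)}$ times a polynomial. Under the hypothesis in (b), no pruning rule lowers the power of $n$ in this exponent.

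## IV. Intervals and Events of Two Symbols

We turn to constraints on magnitudes, for an alphabet of given size. They already make exact evaluation hard.

**Theorem 4.** *Given a consistent system $Z$ that confines each probability to a closed interval (possibly a point), and a rational number $r$, it is NP-hard to decide whether $\mathcal R_{\min}(Z)\le r$.*

*Proof:* We reduce from Partition [20]. Given positive integers $s_1,\dots,s_N$ with sum $2B$, the question is whether some subset has sum $B$. We may assume that every such subset has exactly $N/2$ elements. To arrange this, append as many zeros as there are items, and then add to every item the same integer, larger than the total.

Put $\omega_i=s_i/(10B)\le1/5$ and $\eta=1/(160NB)$. By Lemma 3(b), the slope of $\rho$ lies in $[1/4,1]$ on $(\xi-1/5,\xi)$, and in $[-1,-1/4]$ on $(\xi,\xi+1/5)$. So $\rho(a)-\rho(a+\omega_i)$ increases and changes sign on $[\xi-\omega_i,\xi]$. Bisection finds, in polynomial time, a rational $a_i$ in this interval such that

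$$|\rho(a_i)-\rho(b_i)|\le\eta,\qquad\text{where } b_i=a_i+\omega_i .$$

For $a_i\le x\le b_i$, the slope bounds give

$$\rho(x)\ge\rho(a_i)-\eta+\tfrac14\min\{x-a_i,\ b_i-x\}.\tag{12}$$

Let $\theta$ be the largest power of two not exceeding $1/(8N)$, and put

$$u=\tfrac32N\theta,\qquad y=\theta\Big(\sum_ia_i+\tfrac1{10}\Big),\qquad p_0=\tfrac12+u-y .$$

Since $1.24N\le y/\theta\le1.65N$, we have $|u-y|<1/30$. Hence $\xi/2\le2p_0\le\xi$.

The system has $N$ symbols with $\theta a_i\le p_i\le\theta b_i$, and one known symbol of probability $p_0$. It also has one known symbol for each power of two in the binary expansion of $1/2-u$. The $N$ unknown probabilities must add up to $y$. The midpoints of their intervals do so, which shows that the system is consistent. Let

$$r_0=\rho(p_0)+\theta\sum_i\rho(a_i).$$

Suppose that a subset $S$ has sum $B$. For $i\in S$, take probability $\theta b_i$ and Kraft term $2\theta$. For $i\notin S$, take probability $\theta a_i$ and Kraft term $\theta$. Give $p_0$ length $1$, and give each other known symbol a Kraft term equal to its probability. As $|S|=N/2$, the Kraft sum is $1$. The equality case of Lemma 3(d) applies, and $\rho$ vanishes at powers of two. Hence

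$$\mathcal R_{\min}(Z)\le r_0+\theta N\eta=r_0+\frac{\theta}{160B}.$$

Suppose instead that no subset has sum $B$, and let $p\in P(Z)$. Put $x_i=p_i/\theta$, and let $S$ contain the indices for which $x_i$ is closer to $b_i$ than to $a_i$. By the triangle inequality,

$$\sum_i\min\{x_i-a_i,\ b_i-x_i\}\ge\Big|\frac1{10}-\sum_{i\in S}\omega_i\Big|\ge\frac1{10B}.$$

Lemma 3(d) and (12) now give

$$\mathcal R_H(p)\ge r_0-\theta N\eta+\frac\theta{40B}=r_0+\frac{3\theta}{160B}.$$

A rational $r$ strictly between the two values can be computed in polynomial time. ∎

The gap in this reduction is exponentially small. The next theorem shows that a constant gap is impossible unless P = NP. Under the same assumption, it shows that "three" cannot be replaced by "two" in Theorem 3.

**Theorem 5.** *Let $Z$ be a consistent system of intervals for single probabilities and event constraints of size at most two. For $0<\varepsilon<1$, a lower bound on $\mathcal R_{\min}(Z)$ with loss at most $\varepsilon$ can be computed in time polynomial in $1/\varepsilon$ and in the size of $Z$.*

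*Proof:* Join two symbols if they share an event constraint. In each connected component, let $t$ be the probability of one fixed member. Every member then has probability $\pm t$ plus a constant. The constraints of the component, together with $0\le p_i\le1$, confine $t$ to a closed subinterval of $[0,1]$. The total probability of the component is affine in $t$, with integer slope. Different components are linked only by $\sum_ip_i=1$.

Take $L$ from Lemma 2 for accuracy $\varepsilon/2$. Choose $\delta$, with $1/\delta$ an integer polynomial in $n/\varepsilon$, such that $\Delta=3n\delta$ satisfies

$$\Delta\le1/4,\qquad n\Delta\big(L+\log(1/\Delta)\big)\le\varepsilon/8 .$$

For $x,x'\in[0,1]$ with $|x-x'|\le\Delta$, we have $|x\log x-x'\log x'|\le\Delta\log(1/\Delta)$. So, for lengths at most $L$, moving each coordinate by at most $\Delta$ changes expression (1) by at most $\varepsilon/8$.

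Place a grid of spacing at most $\delta$ on the interval of each component. A choice of grid points defines a vector $p'\in[0,1]^n$. Call it *admissible* if $\sum_i\delta\lfloor p'_i/\delta\rfloor$ is within $2n\delta$ of $1$. Each $p\in P(Z)$ is within $\delta$, in every coordinate, of an admissible vector.

Conversely, an admissible vector has $|\sum_ip'_i-1|\le\Delta$. Move the parameters of the components with nonzero slope, one at a time and within their intervals, so that the total approaches $1$. The total reaches $1$ because $P(Z)$ is nonempty. Nonzero slopes have absolute value at least $1$, so no coordinate moves by more than $\Delta$.

Let $J$ be the minimum of (1) over admissible vectors and codes with lengths at most $L$. The last two paragraphs and Lemma 2 give

$$\mathcal R_{\min}(Z)-\varepsilon/8\le J\le\mathcal R_{\min}(Z)+5\varepsilon/8 .$$

A dynamic program computes a rational $\tilde J$ within $\varepsilon/8$ of $J$, using each term of (1) to accuracy $\varepsilon/(8n)$. It processes the symbols one at a time, component by component. Its state consists of the grid point of the current component, the sum of the rounded probabilities, and the Kraft sum. These sums are bounded multiples of $\delta$ and $2^{-L}$, so there are polynomially many states. The required bound is $\tilde J-3\varepsilon/4$. ∎

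## V. Examples

Two examples show, without complexity assumptions, that both constants in Theorem 1 are the best possible.

### A. Eleven Probabilities Are Not Enough

Take twelve symbols of probability $1/13$, one of probability $1/13-\eta$, and one of probability $\eta$. The uniform source of thirteen symbols has Huffman average length $49/13$, and a symbol of probability zero adds $1/13$. As $\eta\to0$, the redundancy therefore tends to

$$\frac{50}{13}-\log13\simeq0.1457 .$$

The eleven largest probabilities equal $1/13$. Complete them instead with probabilities $4/39$ and $2/39$, of lengths $3$ and $4$. Give length $3$ to two of the eleven symbols and length $4$ to the other nine. The Kraft sum is $1$, and the redundancy is

$$\frac{52-2\log3}{13}-\log13\simeq0.0557 .$$

The difference is $(2\log3-2)/13>0.0899>\sigma$. So Theorem 1 fails for eleven probabilities. It also fails for fewer, since removing known probabilities cannot increase $\mathcal R^*_{\min}$.

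### B. No Fixed Number of Probabilities Gives a Smaller Loss

Take the uniform source of $n=\lfloor2^k/\xi\rfloor$ symbols, and let $k\to\infty$. By Lemma 3, its redundancy is at least

$$n\rho(1/n)=n2^{-k}\rho(2^k/n)\longrightarrow\rho(\xi)/\xi=\sigma .$$

Suppose that only a fixed number $t$ of its probabilities are known. Give these symbols length $k$, and put $u=1-t2^{-k}$ and $y=1-t/n$. Add one symbol for each power of two in the binary expansion of $u$, with proportional probabilities adding up to $y$. The resulting code has redundancy

$$\frac tn\log\frac{2^k}{n}+y\log\frac yu\longrightarrow0 .$$

## VI. Conclusions

Under general linear constraints, and assuming P ≠ NP, Gallager's constant is exactly the least loss that a polynomial-time lower bound on binary Huffman redundancy can guarantee. The threshold becomes $\sigma\beta$ when the unknown probabilities add up to at most $\beta$. It is attained by optimizing the closed form of [6] over the twelve largest unknown probabilities. The resulting polynomial has high degree, and we make no claim of practical speed.

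For event constraints, the difficulty begins at size three. Events of size two, together with intervals, allow any prescribed loss, although intervals already make exact evaluation NP-hard. These are worst-case statements about systems with many constraints, and they do not affect the small instances computed in [6].

We have not determined the threshold for inequalities between two probabilities, such as $p_i\le p_j$, combined with intervals. Corollary 1 shows that it is at most $\sigma$.
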